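# On the limits of detecting an infectiousness effect in the presence of interference

Claude

*Autonomous unpublished manuscript*

## Abstract

A vaccine has an infectiousness effect when vaccinating a person who would be infected either way changes the outcomes of others. We ask how many groups of $n$ individuals are needed to detect such an effect when interference within groups is unrestricted and the vaccine is assumed only never to harm its recipient. Let the data come from a homogeneously mixing chain binomial epidemic with a fixed number of periods, a fixed positive outside risk in each period and a fixed reduction in infectiousness. Let the vaccine fully protect a fraction $1-e^{-\theta}$ of recipients. For large $n$ and $\theta$ below a constant, the number of groups needed to reject the sharp null of no infectiousness effect lies between $ce^{cn\theta^2}$ and $Ce^{Cn\theta^2}$. The lower bound holds for every design, even if infection times are observed. It comes from constructing a population with no infectiousness effect that nearly reproduces the epidemic under every allocation. If individuals are also assumed to be exposed one at a time, a bounded number of groups suffices.

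## 1 Introduction

A vaccine has an infectiousness effect when it protects the contacts of a recipient whom it fails to protect. Tchetgen Tchetgen and VanderWeele (2012) gave this notion a counterfactual definition for pairs, by restricting attention to recipients who would be infected with or without the vaccine. They worked in the framework of Hudgens and Halloran (2008), which leaves interference within groups unrestricted, and they proposed that tests and partial identification results be developed. Bounds for pairs followed (VanderWeele and Tchetgen Tchetgen, 2011; Halloran and Hudgens, 2012). Related effects have since been identified in networks and larger clusters from infection times, under further assumptions about transmission and confounding (Ogburn and VanderWeele, 2017; Cai et al., 2021). To our knowledge, it has not been determined how much data the original definition requires in larger groups.

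In this paper we answer that question for chain binomial epidemics with a continuing outside risk and a vaccine that fully protects a fraction $1-e^{-\theta}$ of recipients. The known obstacle to detection is selection: the people whom the vaccine protects may be the most infectious ones. This can explain away the effect when $\theta$ is large. We exhibit a different obstacle, which under homogeneous mixing in groups of size $n$ arises as soon as $\theta$ is of larger order than $n^{-1/2}$. It makes the required number of groups exponential in $n\theta^2$, and for $\theta$ below a constant we give a test that attains this order of exponent. Thus, in these epidemics, a bounded number of groups reveals the infectiousness effect of a vaccine that gives no direct protection. Any fixed positive protection makes the number at least exponential in the group size.

Section 2 sets out notation and the null hypothesis, and section 3 describes the epidemics. The lower bound is in section 4. Section 5 gives the matching test and an additional assumption that removes the exponential cost. Section 6 discusses limitations. The theorems are proved in the appendix.

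## 2 Preliminaries

### 2.1 Counterfactuals

Suppose that $N$ groups of $n\ge2$ individuals are drawn independently from a population of groups, with no interference between groups. We omit the group index where possible. An allocation is a vector $\mathbf a\in\{0,1\}^n$, with $a_j=1$ if individual $j$ is vaccinated. Let $Y_j(\mathbf a)$ indicate infection of $j$ by the end of follow-up, and let $\mathbf Y(\mathbf a)$ be the vector of these outcomes. Write $\mathbf a^{j,0}$ and $\mathbf a^{j,1}$ for $\mathbf a$ with its $j$th entry set to 0 and to 1. As is usual in work on the infectiousness effect, the vaccine is taken never to harm its recipient.

**Assumption 1.** *In every group, $Y_j(\mathbf a^{j,1})\le Y_j(\mathbf a^{j,0})$ for all $j$ and $\mathbf a$.*

### 2.2 The infectiousness effect

Define

$$INF_j(\mathbf a)=E\Big[\sum_{k\ne j}\{Y_k(\mathbf a^{j,0})-Y_k(\mathbf a^{j,1})\}\ \Big|\ Y_j(\mathbf a^{j,0})=Y_j(\mathbf a^{j,1})=1\Big],$$

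where the expectation is over the population of groups. For $n=2$, $j=1$ and $a_2=0$ this is, up to sign, the estimand of Tchetgen Tchetgen and VanderWeele. The corresponding sharp null hypothesis is that, in every group and for all $j$ and $\mathbf a$,

$$H_0:\qquad Y_j(\mathbf a^{j,0})=Y_j(\mathbf a^{j,1})=1\ \Longrightarrow\ \mathbf Y(\mathbf a^{j,0})=\mathbf Y(\mathbf a^{j,1}).$$

### 2.3 Treatment assignment and tests

A design is any rule that chooses each group's allocation using external randomization and the data from earlier groups. This includes two-stage randomization, whether the second stage fixes the number vaccinated (type A) or vaccinates individuals independently (type B).

A test has level $\gamma$ if it rejects with probability at most $\gamma$ in every population satisfying Assumption 1 and $H_0$. Tests that are valid for fixed counterfactuals have this property, so the lower bound applies to them. The tests we construct are valid for fixed counterfactuals.

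## 3 Chain binomial epidemics

We evaluate power in the discrete-time transmission model (see Rampey et al., 1992), followed for $G\ge2$ periods. The counterfactuals of a group are generated from the following independent variables:

- for each individual $k$ and each period, an outside contact, occurring with probability $1-e^{-\lambda_k}$;
- for each ordered pair $j\ne k$, a unit exponential variable $U_{jk}$;
- for each individual, an indicator that the vaccine would fail, with probability $\rho=e^{-\theta}$.

An individual $j$ infected in period $g$ contacts $k$ in period $g+1$ if $U_{jk}\le\beta_{jk}(a_j)$, where $\beta_{jk}(0)\ge\beta_{jk}(1)\ge0$. An individual is *exposed* in the period of his first contact. He is infected in that period unless he is vaccinated and the vaccine does not fail, in which case he is never infected.

Assumption 1 holds in this model. If $I_g$ is the set infected in period $g$, then each individual $k$ not yet exposed independently avoids exposure in period $g+1$ with probability

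$$\exp\Big\{-\lambda_k-\sum_{j\in I_g}\beta_{jk}(a_j)\Big\}.\tag{1}$$

Let $D_{jk}=\beta_{jk}(0)-\beta_{jk}(1)$. We suppose that there is some outside risk, and that no single contact accounts for much of the reduction in infectiousness.

**Assumption 2.** *For positive constants $\lambda,\Delta,d$ and all $j\neq k$, we have $\lambda_k\ge\lambda$, $\sum_{l\ne j}D_{jl}\le\Delta$ and $D_{jk}\le\Delta/d$.*

The epidemic is *homogeneous* if $\lambda_k=\lambda$ and $\beta_{jk}(a)=\beta_a/n$ with $\beta_0>\beta_1$. Assumption 2 then holds with $\Delta=\beta_0-\beta_1$ and $d=n$. In this case, as shown in the appendix,

$$INF_j(\mathbf a)\ge\tfrac12\rho^2\Delta(1-e^{-\lambda})e^{-G\lambda-\beta_0}\quad\text{for all }j,\mathbf a.\tag{2}$$

The effect to be detected therefore does not vanish as the groups grow.

The selection argument behind the bounds for pairs applies here when $\theta\ge\Delta$. Generate the contacts of $j$ as the union of a basic set, with hazards $\beta_{jk}(1)$, and an independent extra set, with hazards $D_{jk}$, used only if $j$ is unvaccinated. The extra set is empty with probability at least $e^{-\Delta}\ge\rho$, so we may arrange for the vaccine to fail only when it is empty. Then $H_0$ holds. The observable law is unchanged, because failure matters only for the vaccinated and the extra set only for the unvaccinated. Our interest is in much smaller values of $\theta$.

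## 4 A lower bound for group randomized studies

Put

$$\tau=\min\{1,\lambda\theta/\Delta\},\qquad \delta=\begin{cases}4G\exp(-n\tau^2/6400)&\text{for a homogeneous epidemic},\\ 4n\exp(-d\tau^2/6400)&\text{otherwise}.\end{cases}$$

**Theorem 1.** *Consider a chain binomial epidemic satisfying Assumption 2, with $\theta>0$. There is a population of groups, with counterfactual infection periods defined for all $2^n$ allocations, having the following properties.*

*(i) Every group satisfies Assumption 1. Whenever changing $a_j$ leaves $Y_j$ unchanged, it leaves everyone's outcome and infection period unchanged. In particular, $H_0$ holds.*

*(ii) Under every allocation, the joint law of all outcomes and infection periods is within total variation distance $\delta$ of their law in the epidemic.*

**Theorem 2.** *Let the data come from an epidemic as in Theorem 1. Under any design, and even if infection periods are observed, every level $\gamma$ test of $H_0$ has power at most $\gamma+N\delta$. Every $(1-\gamma)$ confidence interval for $INF_j(\mathbf a)$ that is valid under Assumption 1 contains zero with probability at least $1-\gamma-N\delta$.*

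The test in Theorem 2 may be tailored to the true contact network and parameter values. The difficulty is therefore not one of estimating nuisance parameters.

To see what the construction must achieve, note that by (1) later infections have to respond to how many of the current cases were vaccinated. Yet $H_0$ forbids a response to the vaccination of anyone who is a case either way. We reconcile the two through a race among candidate sets of people to be protected. The first candidate consisting entirely of vaccinated people wins. Withdrawing the vaccine from someone outside the winning set changes nothing. Even so, the identity of the winner carries information about the whole allocation, because all earlier candidates were ineligible. A sequence of such races, each more precise than the last, extracts enough information to generate the next period's exposures.

Several ingredients come from other fields. Property (i) is a form of nonbossiness in mechanism design (Satterthwaite and Sonnenschein, 1981). Exponential races are a standard device in choice theory (Yellott, 1977) and channel simulation (Li and El Gamal, 2018). The law produced by one race is that of the exponential mechanism of differential privacy (McSherry and Talwar, 2007), with $\theta$ in the role of the total privacy budget. Successive refinement of a pilot estimate is used in private estimation (Biswas et al., 2020).

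## 5 Finite sample tests

### 5.1 Testing under unrestricted interference

Under Assumption 1 and $H_0$, withdrawing the vaccine from a case leaves all outcomes unchanged. This yields inequalities of the type of Balke and Pearl (1997), which Kwon and Roth (2024) use to test full mediation. We apply them to many cases at once.

Assign every group by the type B strategy with probability $1/2$. Choose $\epsilon\in(0,1)$, $B\geq1$ and a threshold $z$, and let

$$w(\mathbf a,\mathbf y)=\prod_{j:\,y_j=1}(1+\epsilon)^{1-a_j}(1-\epsilon)^{a_j},\qquad \mathcal E=\Big\{(\mathbf a,\mathbf y):\sum_jy_j\le z,\ w(\mathbf a,\mathbf y)\le B\Big\}.$$

Here $w$ is the inverse probability weight for coverage $(1-\epsilon)/2$, with the product taken over the cases only. Obtain $\mathbf A_i'$ from the observed allocation $\mathbf A_i$ by relabelling each vaccinated case as unvaccinated, independently with probability $\epsilon$. With $\mathbf Y_i$ the observed outcomes, define

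$$\xi_i=1\{(\mathbf A_i',\mathbf Y_i)\in\mathcal E\}-w(\mathbf A_i,\mathbf Y_i)\,1\{(\mathbf A_i,\mathbf Y_i)\in\mathcal E\}.$$

**Theorem 3.** *(a) The test that rejects when*

$$\frac1N\sum_{i=1}^N\xi_i>(B+1)\sqrt{\frac{\ln(1/\gamma)}{2N}}$$

*has level $\gamma$ for all fixed counterfactuals satisfying Assumption 1 and $H_0$.*

*(b) There are positive constants $n_0,\theta_0,C$, depending only on $(\lambda,\beta_0,\beta_1,G)$, with the following property. For $n\ge n_0$ and $0\le\theta\le\theta_0$, one can choose $(\epsilon,B,z)$ so that the power against the homogeneous epidemic is at least $1-\gamma$ whenever $N\ge Ce^{Cn\theta^2}\ln(1/\gamma)$.*

Let $N^*$ be the smallest number of groups for which some design and some level 0.05 test have power at least 0.95 against a given homogeneous epidemic. Theorems 2 and 3 together give the following.

**Corollary.** *For $n\ge n_0$ and $0\le\theta\le\theta_0$,*

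$$c\,e^{cn\theta^2}\le N^*\le C\,e^{Cn\theta^2},$$

*with positive constants $c,C$ depending only on $(\lambda,\beta_0,\beta_1,G)$. This holds whether or not infection periods are observed.*

Within this range, $N^*$ stays bounded exactly when $\theta=O(n^{-1/2})$. It is at most polynomial in $n$ exactly when $\theta=O(\sqrt{(\ln n)/n})$.

### 5.2 Testing under ordered exposure

In the population of Theorem 1, who is protected is decided jointly for all those exposed in the same period. The next assumption excludes this.

**Assumption 3.** *In each group the exposed individuals can be listed one at a time. Whether the list ends, who comes next, and whether the vaccine would protect that individual are functions of the treatments of those already listed. A listed individual is infected unless vaccinated and protected. No one else is infected.*

The chain binomial epidemic satisfies Assumption 3, as does the selection model of section 3.

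**Theorem 4.** *Let $n\ge n_0$ and $0\le\theta\le\theta_0$. There are a two-stage design and a test that has level $\gamma$ for all fixed counterfactuals satisfying Assumption 3 and $H_0$, and that has power at least $1-\gamma$ against the given homogeneous epidemic whenever $N\ge C'\ln(1/\gamma)$. The constant $C'$ depends only on $(\lambda,\beta_0,\beta_1,G)$.*

For small $\theta$, then, selection of highly infectious individuals in the manner of section 3 cannot produce Theorem 1. The proof of Theorem 4 uses the entropy form of a decision tree inequality (O'Donnell and Servedio, 2007; Dewan and Muirhead, 2023).

## 6 Concluding remarks

The principal stratum definition of the infectiousness effect makes sense without a model of transmission. We have shown that, for the epidemics considered here, detecting it without such a model can require exponentially many groups. For small fixed $\theta>0$ and large homogeneously mixing groups, a study with subexponentially many groups can detect the effect only through restrictions beyond Assumption 1. Assumption 3 is one that suffices.

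Our results have several limitations. We have determined the order of the exponent but not its constant, and the numerical constant in $\delta$ makes the bound informative only for very large groups. In the constructed population, vaccinating one person can cause another to be infected; we do not know the answer when this is excluded but Assumption 3 is not imposed. We have not treated vaccines that reduce susceptibility only partially, or epidemics without a continuing outside risk. Finally, the upper bounds concern the sharp null and do not give confidence limits for the size of the effect.

## References

1. Balke A, Pearl J. Bounds on treatment effects from studies with imperfect compliance. Journal of the American Statistical Association. 1997; 92:1171–1176.
2. Biswas S, Dong Y, Kamath G, Ullman J. CoinPress: practical private mean and covariance estimation. Advances in Neural Information Processing Systems. 2020; 33.
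3. Cai X, Kenah E, Crawford FW. Causal identification of infectious disease intervention effects in a clustered population. arXiv:2105.03493. 2021.
4. Dewan V, Muirhead S. Upper bounds on the one-arm exponent for dependent percolation models. Probability Theory and Related Fields. 2023; 185:41–88.
5. Halloran ME, Hudgens MG. Causal inference for vaccine effects on infectiousness. International Journal of Biostatistics. 2012; 8(2).
6. Hoeffding W. Probability inequalities for sums of bounded random variables. Journal of the American Statistical Association. 1963; 58:13–30.
7. Hudgens MG, Halloran ME. Toward causal inference with interference. Journal of the American Statistical Association. 2008; 103:832–842.
8. Kwon S, Roth J. Testing mechanisms. arXiv:2404.11739. 2024.
9. Li CT, El Gamal A. Strong functional representation lemma and applications to coding theorems. IEEE Transactions on Information Theory. 2018; 64:6967–6978.
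10. McSherry F, Talwar K. Mechanism design via differential privacy. IEEE Symposium on Foundations of Computer Science. 2007:94–103.
11. O'Donnell R, Servedio RA. Learning monotone decision trees in polynomial time. SIAM Journal on Computing. 2007; 37:827–844.
12. Ogburn EL, VanderWeele TJ. Vaccines, contagion, and social networks. Annals of Applied Statistics. 2017; 11:919–948.
13. Rampey AH, Longini IM, Haber M, Monto AS. A discrete-time model for the statistical analysis of infectious disease incidence data. Biometrics. 1992; 48:117–128.
14. Satterthwaite MA, Sonnenschein H. Strategy-proof allocation mechanisms at differentiable points. Review of Economic Studies. 1981; 48:587–597.
15. Sellke T. On the asymptotic distribution of the size of a stochastic epidemic. Journal of Applied Probability. 1983; 20:390–394.
16. Tchetgen Tchetgen EJ, VanderWeele TJ. On causal inference in the presence of interference. Statistical Methods in Medical Research. 2012; 21:55–75.
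17. VanderWeele TJ, Tchetgen Tchetgen EJ. Bounding the infectiousness effect in vaccine trials. Epidemiology. 2011; 22:686–693.
18. Yellott JI. The relationship between Luce's choice axiom, Thurstone's theory of comparative judgment, and the double exponential distribution. Journal of Mathematical Psychology. 1977; 15:109–144.

## APPENDIX

We identify an allocation with its set $a$ of vaccinated individuals, and an outcome vector with its set $y$ of cases. We use Hoeffding's (1963) inequality: an average of $m$ independent variables, each confined to an interval of length $b$, exceeds its mean by $t$ or more with probability at most $\exp(-2mt^2/b^2)$.

### Proof of (2)

Vaccinating $j$ only removes chains of transmission, so every summand in $INF_j$ is nonnegative. For $k\ne j$, consider the event that:

- the vaccine would fail in both $j$ and $k$;
- $j$ has an outside contact in period 1, and $k$ never has one;
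- $\beta_1/n<U_{jk}\le\beta_0/n$, and $U_{lk}>\beta_0/n$ for all $l\ne j,k$.

On this event $j$ is infected under both treatments, and $k$ is infected exactly when $j$ is unvaccinated. Its probability is at least $\rho^2(1-e^{-\lambda})e^{-G\lambda-\beta_0}\Delta/n$. Sum over the $n-1\ge n/2$ choices of $k$, and note that the conditioning event has probability at most one. ∎

### Two lemmas on stable rules

A *rule* on a finite set $H$ assigns to each $a\subseteq H$ a subset $S(a)\subseteq a$ and a value $X(a)$. It is *stable* if

$$j\in a\setminus S(a)\ \Longrightarrow\ S(a\setminus\{j\})=S(a)\ \text{ and }\ X(a\setminus\{j\})=X(a).$$

A *$t$-sample* of $a$ contains each element of $a$ independently with probability $1-e^{-t}$. The union of independent $t$- and $t'$-samples is a $(t+t')$-sample.

**Lemma 1.** *Let $p$ be a positive summable function on a nonempty countable set $\mathcal X$. For each $j\in H$, let $\eta_j:\mathcal X\to\mathbb R$ take values in an interval of length $t$. There is a random stable rule such that, for every $a\subseteq H$,*

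$$\Pr\{X(a)=x\}\ \propto\ p(x)\exp\Big\{\sum_{j\in a}\eta_j(x)\Big\},$$

*and $S(a)$ is a $t$-sample of $a$ independent of $X(a)$.*

*Proof.* Subtracting a constant from $\eta_j$ does not change the required law, so assume $0\le\eta_j\le t$. Give each pair $(V,x)$, with $V\subseteq H$ and $x\in\mathcal X$, an independent exponential clock of rate

$$p(x)\prod_{j\in V}\{e^{\eta_j(x)}-1\}.$$

A clock of rate zero never rings. The total rate is finite, and pairs with $V=\emptyset$ have positive rates. Hence, almost surely, for every $a$ there is a unique first pair $(V(a),X(a))$ among those with $V\subseteq a$. With further independent unit exponentials $\zeta_j$, set

$$S(a)=V(a)\cup\{j\in a:\zeta_j\le t-\eta_j(X(a))\}.$$

If $j\in a\setminus S(a)$, the winning pair remains eligible when $j$ is removed from $a$, and so still wins. The second set in the union is then also unchanged. The rule is therefore stable.

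An eligible pair wins with probability proportional to its rate. Summing the rates over $V\subseteq a$ gives $p(x)\exp\{\sum_{j\in a}\eta_j(x)\}$, as required. Given $X(a)=x$, the elements $j\in a$ are absent from $V(a)$ independently, with probabilities $e^{-\eta_j(x)}$. They are thus absent from $S(a)$ independently with probability $e^{-\eta_j(x)}e^{-(t-\eta_j(x))}=e^{-t}$, which does not depend on $x$. ∎

**Lemma 2.** *Suppose Assumption 2 holds and $\theta>0$. Let $H$ and $R$ be disjoint sets of individuals, and let $J$ be the number of distinct vectors $(D_{jk})_{k\in R}$ for $j\in H$. For $a\subseteq H$ and $k\in R$, put*

$$\nu_k(a)=\lambda_k+\sum_{j\in H\setminus a}D_{jk},\qquad q=\exp(-d\tau^2/6400).$$

*There is a random stable rule on $H$ whose law, for every $a$, is within total variation distance $4Jq$ of the following. The set $S$ is a $\theta$-sample of $a$. Independently of $S$, the coordinates of $X=(X_k)_{k\in R}$ are independent, with*

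$$\Pr(X_k=m)=(1-e^{-\nu_k(a)})e^{-m\nu_k(a)},\qquad m=0,1,\dots$$

*Proof.* For $s>0$, let $P_{s,a}$ be the product negative binomial law

$$P_{s,a}(x)=\prod_{k\in R}\frac{\Gamma(x_k+s)}{\Gamma(s)\,x_k!}(1-e^{-\nu_k(a)})^s e^{-x_k\nu_k(a)}.$$

The shapes $s$ add under convolution, and the target law of $X$ is $P_{1,a}$. Since $\nu_k(a)=\nu_k(\emptyset)-\sum_{j\in a}D_{jk}$,

$$P_{s,a}(x)\propto P_{s,\emptyset}(x)\exp\Big\{\sum_{j\in a}\eta_j(x)\Big\},\qquad\eta_j(x)=\sum_{k\in R}D_{jk}x_k.$$

Lemma 1 therefore applies to $P_{s,a}$ conditioned on any nonempty set on which each $\eta_j$ varies by at most $t$.

*Construction.* Let $\kappa=\lambda/\Delta$, and choose the integer $L$ with $\tau/16<2^{-L}\le\tau/8$. Set

$$t_r=\frac{\tau\sqrt{r2^{-r}}}{10\kappa}\quad(1\le r\le L),\qquad t_*=\theta-\sum_{r=1}^Lt_r.$$

Because $\sum_{r\ge1}\sqrt{r2^{-r}}<5$ and $\theta\ge\tau/\kappa$, we have $t_*\ge\tau/(2\kappa)$.

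At the initial stage, use Lemma 1 with $t=t_*$ to draw from $P_{2^{-L},a}$ conditioned on

$$0\le\eta_j(x)\le t_*\quad\text{for all }j\in H.\tag{3}$$

Then take $r=L,L-1,\dots,1$ in turn. If $\bar x$ is the sum of the draws so far, use Lemma 1 with $t=t_r$ to draw from $P_{2^{-r},a}$ conditioned on

$$|\eta_j(x)-\eta_j(\bar x)|\le t_r/2\quad\text{for all }j\in H.\tag{4}$$

The conditioning sets contain $0$ and $\bar x$ respectively, so they are nonempty. An independent rule is generated in advance for each stage and each possible $\bar x$, and every stage is applied to the whole of $a$. Let $X(a)$ be the sum of all draws, and let $S(a)$ be the union of the sets produced at all stages.

If $j\in a\setminus S(a)$, induction over the stages shows that removing $j$ changes the output of none of them. So the combined rule is stable. Given all earlier outputs, the set produced at a stage is a sample of $a$ with a fixed parameter, independent of that stage's draw. These sets are consequently independent of each other and of all the draws. Thus $S(a)$ is exactly a $\theta$-sample, independent of $X(a)$.

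*Error.* Consider independent unconditioned draws with the same shapes. The shapes sum to one, so their total has law $P_{1,a}$. Couple our draws to agree with these until the first violation of (3) or (4). It remains to bound the probability of a violation by the unconditioned draws.

A negative binomial variable with shape $s$ and parameter $\nu\ge\lambda$ has cumulant generating function

$$\psi(u)=s\sum_{m\ge1}e^{-\nu m}(e^{um}-1)/m.$$

For $0\le u\le\lambda/2$, the inequalities $e^x-1\le xe^x$ and $2(\cosh x-1)\le x^2e^x$ for $x\geq0$ give

$$\psi(u)\le su\sum_{m\ge1}e^{-\lambda m/2}\le\frac{2su}{\lambda},\qquad \psi(u)+\psi(-u)\le su^2\sum_{m\ge1}me^{-\lambda m/2}\le\frac{4su^2}{\lambda^2}.\tag{5}$$

We apply these with $u=vD_{jk}$, which is permitted when $0\le v\le\kappa d/2$.

For the initial draw take $v=\kappa d/2$. By (5) and Markov's inequality, a given $j$ violates (3) with probability at most

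$$\exp(-vt_*+2^{-L}d)\le e^{-d\tau/8}\le q.$$

At stage $r$, the new draw and the previous total are independent, and both have law $P_{s,a}$ with $s=2^{-r}$. Since $\sum_kD_{jk}^2\le\Delta^2/d$, a given $j$ violates (4) with probability at most

$$2\exp\Big\{-\frac{vt_r}2+\frac{4sv^2}{\kappa^2d}\Big\}.$$

Take $v=\kappa^2dt_r/(16s)$. This is at most $\kappa d/2$ provided $\tau\sqrt{r/s}\le80$, which holds because $r\le1/s<16/\tau$. The bound becomes $2\exp\{-\kappa^2dt_r^2/(64s)\}=2q^r$.

There are $J$ distinct functions $\eta_j$, so the probability of any violation is at most $J(q+2\sum_{r\ge1}q^r)$. This is at most $4Jq$ if $q\le1/4$ or $J=0$. In the remaining case $4Jq>1$ and there is nothing to prove. ∎

### Proof of Theorem 1

Generate the following independently, without reference to the allocation:

- a set $H_1$ containing each $k$ independently with probability $1-e^{-\lambda_k}$;
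- a rule from Lemma 2 for every period and every disjoint pair $(H,R)$;
- unit exponentials $U'_{gk}$ for every period $g$ and individual $k$.

Given an allocation $a$, proceed through $g=1,\dots,G$. Let $R_g$ be the complement of $H_1\cup\dots\cup H_g$. Apply the period $g$ rule for $(H_g,R_g)$ to $a\cap H_g$, obtaining $(S,X)$. Declare $I_g=H_g\setminus S$ infected in period $g$, and set

$$H_{g+1}=\Big\{k\in R_g:\ X_k=0\ \text{ or }\ U'_{gk}\le\sum_{j\in I_g}\beta_{jk}(1)\Big\}.$$

Individuals outside $I_1\cup\dots\cup I_G$ are not infected. This defines the counterfactuals for every allocation.

For (i), compare $a$ with $a\setminus\{j\}$, where $j\in a$. The treatment of $j$ is used only in the period, if any, in which $j\in H_g$, and the two runs agree until then. If there is no such period, they agree throughout. Otherwise $j$ is infected when unvaccinated, which gives Assumption 1. If $j$ is also infected when vaccinated, then $j\notin S$. By stability $(S,X)$ is the same in both runs, and so is everything afterwards.

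For (ii), first suppose that $(S,X)$ had exactly the target law of Lemma 2. Each exposed vaccinated individual would then be infected independently with probability $\rho$. Given $I_g$, each $k\in R_g$ would independently avoid exposure with probability

$$\exp\Big\{-\lambda_k-\sum_{j\in H_g\setminus a}D_{jk}-\sum_{j\in I_g}\beta_{jk}(1)\Big\}.$$

This equals (1), because $H_g\setminus a$ is exactly the set of unvaccinated members of $I_g$.

The actual transition in period $g$ is thus within $4J_gq$ of that of the epidemic, where $J_g$ is the value of $J$ for $(H_g,R_g)$. Coupling the two processes period by period bounds their distance by $4qE\sum_gJ_g$. In general $\sum_gJ_g\le\sum_g|H_g|\le n$. In the homogeneous case $J_g\le1$, so the sum is at most $G$. ∎

### Proof of Theorem 2

Run the design on the epidemic and on the population of Theorem 1 with the same external randomization. While the data agree, the next group receives the same allocation in both experiments, and its data can be coupled to agree with probability at least $1-\delta$. The two experiments are therefore within total variation distance $N\delta$.

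In the constructed population, the test rejects with probability at most $\gamma$. Also $INF_j(\mathbf a)=0$ there, its conditioning event having probability at least $\rho(1-e^{-\lambda})>0$. So the interval contains zero with probability at least $1-\gamma$. Both claims follow. ∎

### Proof of Theorem 3(a)

Fix the counterfactuals of a group. If $\mathbf Y(a)=y$ and $j\in a\cap y$, then Assumption 1 and $H_0$ give $\mathbf Y(a\setminus\{j\})=y$. By induction, the same holds on removing any subset of $a\cap y$. Hence

$$\begin{aligned}\Pr(\mathbf A'=a,\mathbf Y=y)&=2^{-n}\sum_{V\subseteq y\setminus a}1\{\mathbf Y(a\cup V)=y\}\,\epsilon^{|V|}(1-\epsilon)^{|y\cap a|}\\&\le2^{-n}\,1\{\mathbf Y(a)=y\}\,w(a,y).\end{aligned}$$

Summing over $(a,y)\in\mathcal E$ gives $E\xi_i\le0$. The $\xi_i$ are independent and lie in $[-B,1]$, so Hoeffding's inequality gives the level. ∎

### A concentration lemma

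In the homogeneous epidemic with coverage $1/2$, each individual independently has one of three types. Let $P$ denote this law. For $0<\epsilon\le1/2$, let $Q$ be the law with the modified type probabilities below.

| Type | Infectivity $b_j$ | Probability under $P$ | Probability under $Q$ |
|---|---|---|---|
| Unvaccinated | $\beta_0$ | $1/2$ | $(1+\rho\epsilon)/2$ |
| Vaccinated, unprotected | $\beta_1$ | $\rho/2$ | $\rho(1-\epsilon)/2$ |
| Vaccinated, protected | $0$ | $(1-\rho)/2$ | $(1-\rho)/2$ |

Write $Z_0$ and $Z_1$ for the numbers of unvaccinated and vaccinated cases, and $Z=Z_0+Z_1$.

**Lemma 3.** *There is $c_1>0$, depending only on $(\lambda,\beta_0,\beta_1,G)$, such that for $0\le\theta\le1$ and $0<\epsilon\le1/2$ some threshold $z$ satisfies*

$$P(Z>z)\le Ge^{-c_1n\epsilon^2},\qquad Q(Z\le z)\le Ge^{-c_1n\epsilon^2}.$$

*Proof.* We use the representation of Sellke (1983). Let $T_j$ be unit exponentials, independent of each other and of the types. Define

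$$F(x)=\frac1n\sum_jb_j1(T_j\le x),\qquad\Lambda_1=\lambda,\qquad\Lambda_{g+1}=(g+1)\lambda+F(\Lambda_g).$$

Declare $j$ exposed by period $g$ when $T_j\le\Lambda_g$. By the lack of memory of the exponential law, this gives the transitions (1).

The mean infectivities under $Q$ and $P$ differ by $\rho\epsilon\Delta/2$. Let $b$ be their midpoint, and put

$$\ell_1=\lambda,\qquad\ell_{g+1}=(g+1)\lambda+b(1-e^{-\ell_g}),$$

$$h=\frac{\rho\epsilon\Delta(1-e^{-\lambda})}8,\qquad z=n\,\frac{1+\rho}2\,(1-e^{-\ell_G}).$$

For $g<G$, the mean of $F(\ell_g)$ is at most $b(1-e^{-\ell_g})-2h$ under $P$, and at least $b(1-e^{-\ell_g})+2h$ under $Q$. Apply Hoeffding's inequality at these $G-1$ points, and use induction on $g$ and the monotonicity of $F$. Except with probability $(G-1)\exp(-2nh^2/\beta_0^2)$, we obtain $\Lambda_G\le\ell_G-h$ under $P$ and $\Lambda_G\ge\ell_G+h$ under $Q$.

On these events $Z$ is bounded, above and below respectively, by the number of individuals of the first two types with $T_j\le\ell_G-h$ or $T_j\le\ell_G+h$. These counts are binomial. Since $\ell_G+h\le G\lambda+\beta_0$, their means lie below and above $z$ by at least $nhe^{-G\lambda-\beta_0}/2$. One more application of Hoeffding's inequality completes the proof, as $\rho\ge e^{-1}$ makes $h$ at least a constant multiple of $\epsilon$. ∎

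From now on let $n_0=8\ln(8G)/c_1$ and $\theta_0=\min\{1,c_1/(2\ln(8G))\}$.

### Proof of Theorem 3(b) and the Corollary

Take

$$\epsilon=\max\Big\{\frac{2\theta}{c_1},\sqrt{\frac{2\ln(8G)}{c_1n}}\Big\}\le\frac12,\qquad B=8\exp(n\epsilon\theta+4n\epsilon^2),$$

and take $z$ from Lemma 3.

An individual's type plays no role until he is exposed. For the exposure history together with the types of those exposed, the likelihood ratio of $Q$ to $P$ is therefore $(1+\rho\epsilon)^{Z_0}(1-\epsilon)^{Z_1}$. Since $(1+\epsilon)/(1+\rho\epsilon)\le e^{\epsilon\theta}$, the weight $w(\mathbf A,\mathbf Y)$ is at most $e^{n\epsilon\theta}$ times this ratio. Consequently $E_Pw(\mathbf A,\mathbf Y)\le e^{n\epsilon\theta}$, and

$$E_P\{w(\mathbf A,\mathbf Y)1(Z\le z)\}\le e^{n\epsilon\theta}Q(Z\le z)\le Ge^{-c_1n\epsilon^2/2}\le\tfrac18.$$

Next,

$$E\{w(\mathbf A',\mathbf Y)\mid\mathbf A,\mathbf Y\}=(1+\epsilon)^{Z_0}(1-\epsilon+2\epsilon^2)^{Z_1}\le e^{4n\epsilon^2}w(\mathbf A,\mathbf Y).$$

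Markov's inequality gives $P\{w(\mathbf A',\mathbf Y)>B\}\le1/8$. Also $P(Z>z)\le1/8$ by Lemma 3. Together these three bounds give $E_P\xi_i\ge5/8$.

If $N\ge8(B+1)^2\ln(1/\gamma)$, the rejection threshold is at most $1/4$, and Hoeffding's inequality gives power at least $1-\gamma$. Since $\ln B$ is at most a constant multiple of $1+n\theta^2$, this proves (b) and the upper bound in the Corollary.

For $\theta>0$, Theorem 2 gives $N^*\ge0.9/\delta$. The lower bound in the Corollary follows because $\tau\ge\theta\min\{1,\lambda/\Delta\}$ when $\theta\le1$. For $\theta=0$ it follows from $N^*\ge1$. ∎

### Proof of Theorem 4

Take $\epsilon^2=\ln(8G)/(c_1n)\le1/4$, and take $z$ from Lemma 3. Let subscripts 0 and 1 on probabilities and expectations refer to type B assignment with coverage $1/2$ and $(1-\epsilon)/2$ respectively. Define

$$\Psi=\Pr\nolimits_0(Z\le z)-\Pr\nolimits_1(Z\le z)-\epsilon^2E_0(Z_0-Z_1).$$

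Fix counterfactuals satisfying Assumption 3 and $H_0$. When the list reaches an unprotected individual $j$, he is infected under either treatment. By $H_0$, we may set $a_j=0$ without changing the final outcomes, and this does not alter the list so far. We thus obtain a procedure that computes $\mathbf Y(a)$ while reading only the treatments of protected listed individuals. Let $M$ be the number it reads.

Whether $a_j$ is read does not depend on $a_j$. If it is read, then $Y_j=1-a_j$. If it is not, the output does not depend on it. Hence $E_0(Z_0-Z_1)=E_0M/2$.

By the chain rule, the relative entropy of the sequence read under strategy 0, with respect to strategy 1, is

$$-\tfrac12\ln(1-\epsilon^2)\,E_0M\le\epsilon^2E_0M.$$

This sequence determines $Z$. Pinsker's inequality and $\sqrt x\le x+1/4$ now give

$$\Pr\nolimits_0(Z\le z)-\Pr\nolimits_1(Z\le z)\le\sqrt{\epsilon^2E_0(Z_0-Z_1)}\le\epsilon^2E_0(Z_0-Z_1)+\tfrac14.$$

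So $\Psi\le1/4$ under the null.

In the homogeneous epidemic, $\Pr_0(Z\le z)\ge7/8$ by Lemma 3. The type distribution under strategy 1 is obtained from $Q$ by making some protected vaccinated individuals unvaccinated, which can only increase $Z$. Hence $\Pr_1(Z\le z)\le1/8$. Each individual's exposure is independent of his own type, so

$$\epsilon^2E_0(Z_0-Z_1)\le n\epsilon^2(1-\rho)/2\le\theta\ln(8G)/(2c_1)\le\tfrac14.$$

So $\Psi\ge1/2$ in the epidemic.

Assign each group to strategy 0 or 1 by an independent fair coin. Give it the score $2\{1(Z\le z)-\epsilon^2(Z_0-Z_1)\}$ under strategy 0, and $-2\cdot1(Z\le z)$ under strategy 1. The score is unbiased for $\Psi$. Its absolute value is at most $K=2+2\ln(8G)/c_1$, which does not depend on $n$ or $\theta$.

Reject when the mean score exceeds $1/4+K\sqrt{2\ln(1/\gamma)/N}$. By Hoeffding's inequality this test has level $\gamma$, and it has power at least $1-\gamma$ once $N\ge128K^2\ln(1/\gamma)$. ∎
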